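# The Smallest Honest Model Confidence Set in High-dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many models a confidence set for the support of a sparse linear regression must contain when its coverage may not depend on signal strength. We construct a set that has finite-sample coverage for every design matrix, coefficient vector and noise level. For Gaussian designs with about $k=p^\vartheta$ nonzero coefficients and $n\ge k^{1+\varepsilon}$ observations, it attains the smallest possible size exponent. It does so without knowing the sparsity or the distribution of the effects, and we identify the exponent exactly. We also find the best exponent among procedures that condition on sufficient statistics, as the conditional repro samples method does. Such procedures can be too large by a factor $\exp(ck\log p)$, whatever test statistic they use. Finally, knowing the noise level removes the cost of honesty when $n\le k^2$, but does not change the exponent when $n\ge k^{2+\varepsilon}$.

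## 1. Introduction

When a regression has many covariates and weak effects, many sparse models explain the data equally well. A model confidence set reports this uncertainty directly. Wang, Xie and Zhang [1] proposed such a set for $p\gg n$. They sought finite-sample coverage, no condition on signal strength, and a small number of retained models. Their method removes the nuisance parameters by conditioning on sufficient statistics and then intersects the result with a simulated candidate set.

Two basic questions remain. First, how small can a set with these guarantees be? The candidate-set guarantee in [1] uses tuning that depends on the unknown signal, and there is no lower bound to compare it with. Second, does conditioning lose anything? We answer both questions.

Consider the model
$$
y=X\beta+\sigma U,\qquad U\sim N(0,I_n),\qquad \tau_0=\{j:\beta_j\ne0\}. \tag{1}
$$
As in [1], $\alpha\in(0,1)$ is the coverage level. A possibly randomized family $\Gamma(X,y)$ of subsets of $[p]$ is *honest* if
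$$
\mathbb P(\tau_0\in\Gamma)\ge\alpha\qquad\text{for every }X,\beta,\sigma. \tag{2}
$$
By continuity in $\beta$, an honest set also retains each fixed $\tau\supseteq\tau_0$ with probability at least $\alpha$. We therefore count the retained models that are no larger than the truth:
$$
N(\Gamma)=\#\{\tau\in\Gamma:|\tau|\le|\tau_0|\}.
$$

Suppose that about $k=p^\vartheta$ coefficients are nonzero, with distribution $G$ in units of $\sigma\sqrt{2\log p/n}$. All our answers have the form $\log N(\Gamma)=\{\mathcal E(B)+o(1)\}\,k\log p$, where
$$
\mathcal E(B)=1-\vartheta-\int_B\ell(a)\,G(da),\qquad \ell(a)=\min(a^2,1-\vartheta). \tag{3}
$$
The exponent $1-\vartheta$ corresponds to retaining every model. The set $B$ consists of the effect sizes that a class of procedures can exploit.

| Class of procedures | Optimal $B$ |
|---|---|
| Conditional on sufficient statistics | $K_c=\{a:a^2>1-2\vartheta\}$ |
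| Honest, $\sigma$ unknown | $K\supseteq K_c$, defined in (6) |
| Honest, $\sigma$ known, $n\ge k^{2+\varepsilon}$ | $K$ |
| Honest, $\sigma$ known, $n\le k^2$ | $\mathbb R$ |

### 1.1 Contributions

1. We construct one confidence set that satisfies (2) and attains the optimal exponent simultaneously over sparsity levels and a broad class of effect distributions.
2. We show that conditioning can be exponentially wasteful. For example, let $\vartheta=1/4$ and let all effects equal $a$, with $a^2=0.4$. The best conditional exponent is $0.75$, the same as for retaining every model. Our set has exponent $0.35$.
3. The results cover all $n\ge k^{1+\varepsilon}$. This includes $n\ll k^2$, where regression cannot be replaced by a normal means model.

### 1.2 Related works

Confidence sets of regression models are studied in [2–6]. Zheng, Ferrari and Yang [3] find the order of signal strength at which every model in a likelihood ratio set contains the true variables. Lewis and Battey [5] describe which false models such sets retain. Ning and Cheng [7] give optimality results for sparse confidence sets for a normal mean vector. To our knowledge, the optimal cardinality exponent of an honest model confidence set has not been determined.

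Our asymptotic setting is the rare and weak model of Ingster [8] and Donoho and Jin [9]. For regression, see [10] on detection and [11] on Hamming loss. The line $a^2=1-2\vartheta$ appears in Meinshausen and Rice's work [12] on the proportion of signals. Cai, Jin and Low [13] showed that, for two-point normal mixtures, the Gaussian shape of the tail allows this proportion to be estimated down to the detection boundary. Their extrapolation is the closest precursor of our second test.

Several ideas in the proofs are borrowed. Combining convex duality with complex analysis follows Polyanskiy and Wu [14]. Building entire functions from subharmonic ones follows Demailly [15]. Lemma 6 is a strong converse of the kind in [16]. That tests which are not similar can be more powerful goes back to Lehmann and Stein [17].

### 1.3 Notation

Let $X_j$ be column $j$ of $X$, and let $H_\tau$ be the projection onto $\operatorname{span}(X_\tau)$. For $p\ge2$ put $L=\log p$, $w=1/L$, $v=1+w$ and $I=[-L,L]$. The density of $N(0,r/(2L))$ is
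$$
\phi_r(t)=\sqrt{L/(\pi r)}\;p^{-t^2/r}.
$$
For nonnegative functions, let $d(f,g)=\|\sqrt f-\sqrt g\|_{L^2(I)}$. Complex numbers are written $z=s+ib$. Limits are taken as $p\to\infty$, and constants $C$ do not depend on $p$.

### 1.4 Organization

Section 2 constructs the confidence set. Section 3 states the optimality results, and Section 4 discusses their scope. The remaining proofs are in Appendices A–D.

## 2. Construction of a level-$\alpha$ model confidence set

### 2.1 Conditional confidence sets

Models with $H_\tau=I_n$ are always retained. For any other $\tau$, let
$$
W_\tau=\big(H_\tau y,\ \|(I_n-H_\tau)y\|\big).
$$
If $\tau\supseteq\tau_0$, the residual direction is independent of $W_\tau$ and uniform on the unit sphere of $\operatorname{span}(X_\tau)^\perp$. A *repro copy* of $y$ is $y^*=H_\tau y+\|(I_n-H_\tau)y\|R$, where $R$ is a fresh uniform direction on that sphere.

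We call $\Gamma$ *conditional* if $\mathbb P\{\tau\in\Gamma(X,y^*)\mid W_\tau\}\ge\alpha$ for every $X$, every $\tau$ and almost every $W_\tau$. Conditional sets are honest. The construction in [1, Section 3], before intersection with the candidate set, is conditional for every choice of its nuclear mapping.

### 2.2 Adding a test of the sufficient statistic

For a given $\tau$, define the scores, their conditional means and their smoothed histograms by
$$
x_j=\frac{X_j^\top y}{\sqrt{2L}\,\|(I_n-H_\tau)y\|},\qquad
m_j=\frac{X_j^\top H_\tau y}{\sqrt{2L}\,\|(I_n-H_\tau)y\|},\qquad
\hat f_S=\sum_{j\in S}\phi_w(\cdot-x_j).
$$
We use the two statistics
$$
T^{\rm out}_\tau=d\Big(\hat f_{\tau^c},\sum_{j\notin\tau}\phi_v(\cdot-m_j)\Big),\qquad
T^{\rm in}_\tau=\inf_{\nu\ge0,\ \nu(\mathbb R)=|\tau|}d(\hat f_\tau,\nu*\phi_v). \tag{4}
$$
The first asks whether the omitted covariates look like noise. The second asks whether the included scores look like some Gaussian location mixture. It depends on $y$ only through $W_\tau$.

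**Algorithm 1.** Put $\alpha'=(1+\alpha)/2$.

- **Step 1.** For each $\tau$, let $q_\tau^{\rm out}$ be the $\alpha'$-quantile of $T_\tau^{\rm out}$ over repro copies of $y$.
- **Step 2.** Let $q_\tau^{\rm in}$ be the supremum of the $\alpha'$-quantile of $T_\tau^{\rm in}$ under (1), over all $\sigma$ and all $\beta$ supported in $\tau$, with $X$ fixed.
- **Step 3.** Output
$$
\Gamma^c=\{\tau:T_\tau^{\rm out}\le q_\tau^{\rm out}\},\qquad
\Gamma^*=\{\tau\in\Gamma^c:T_\tau^{\rm in}\le q_\tau^{\rm in}\}.
$$

**Theorem 1.** *For every $n$ and $p\ge2$, the set $\Gamma^c$ is conditional and the set $\Gamma^*$ is honest.*

*Proof.* The first claim is the definition of $q^{\rm out}_\tau$. Each test rejects $\tau_0$ with probability at most $(1-\alpha)/2$, which gives the second. ∎

**Remark 1 (Why Step 2 helps).** Weak signals may be visible only through an excess of $o(k)$ scores in the far tail. A model can absorb those covariates, fill its remaining places arbitrarily, and leave a residual that looks like noise. But the absorbed scores fall off too quickly to form a Gaussian mixture on their own. Step 2 forces the model to contain the bulk from which that tail came.

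## 3. The optimal size of a model confidence set

### 3.1 Setting

Fix $\vartheta\in(0,1)$ and $\varepsilon_0>0$, and put $k=p^\vartheta$. Coverage is always required in the sense of (2). Size is evaluated under the following conditions.

- **(C1)** The entries of $X$ are independent $N(0,1)$, and $n\ge kp^{\varepsilon_0}$.
- **(C2)** The coefficients are $\beta_j=\sigma a_j\sqrt{2L/n}$. The $a_j$ are i.i.d. with law $\pi^0=(1-k/p)\delta_0+(k/p)G$, and $(a_j)$, $X$, $U$ are independent.
- **(C3)** The fixed distribution $G$ has a finite second moment and no atom at $0$. Its support is a disjoint union $F\cup A$. Here $A$ is finite, and $F$ is a finite union of nondegenerate closed intervals, possibly unbounded. Lebesgue measure on $F$ is absolutely continuous with respect to $G$, and no endpoint of $F$ is an atom.

Either $F$ or $A$ may be empty. Thus (C3) covers finitely supported effects and Gaussian, Laplace and uniform effects.

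We say that $\Gamma$ *attains* an exponent $E$ if, for every $\delta>0$,
$$
\mathbb P\{\log N(\Gamma)\le(E+\delta)kL\}\to1.
$$
We say that $\Gamma$ *cannot improve on* $E$ if, for every $\delta>0$,
$$
\liminf\mathbb P\{\log N(\Gamma)\ge(E-\delta)kL\}\ge\alpha.
$$
The constant $\alpha$ is best possible, since a procedure may return the empty set with probability $1-\alpha$.

### 3.2 The informative effect sizes

Define
$$
\begin{aligned}
J(t)&=\max\{0,\ 1-t^2,\ \vartheta-\operatorname{dist}(t,\operatorname{supp}G)^2\},& V(t)&=\vartheta-J(t)/2,\\
\psi(s)&=\max_t\{V(t)-(t-s)^2\},&\Psi(s+ib)&=\psi(s)+b^2.
\end{aligned}
$$
About $p^{J(t)}$ scores lie near $t$ when $J(t)>0$. So $p^{V(t)}$ compares $k$ with the fluctuation of that count.

For real $a$, let $c(a)$ be the supremum of those $\varepsilon\in\mathbb R$ for which some subharmonic function $u$ on $\mathbb C$ satisfies
$$
u\le\Psi-\varepsilon\ \text{ on }\mathbb C,\qquad u\le0\ \text{ on }F,\qquad u(a)\ge0. \tag{5}
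$$
Set
$$
K=\{a:c(a)>0\}. \tag{6}
$$
The functions $u$ describe the growth of entire functions whose averages over the effects can be estimated.

### 3.3 Main results

Assume (C1)–(C3) throughout.

**Theorem 2 (Honest sets).** *Suppose $G\{c=0\}=0$.*

*(a) The set $\Gamma^*$ attains $\mathcal E(K)$.*

*(b) An honest set cannot improve on $\mathcal E(K)$, even if it is designed with knowledge of $\vartheta$ and $G$.*

For each $G$, the hypothesis holds for all but countably many $\vartheta$, by Theorem 5(a).

**Theorem 3 (Conditional sets).** *Suppose $G\{a^2=1-2\vartheta\}=0$.*

*(a) The set $\Gamma^c$ attains $\mathcal E(K_c)$.*

*(b) A conditional set cannot improve on $\mathcal E(K_c)$.*

**Theorem 4 (Known noise level).** *Require (2) only at the true value of $\sigma$.*

*(a) If $n\le k^2$, inverting the upper-tail chi-square test of the residual sum of squares attains $\mathcal E(\mathbb R)$. An honest set cannot improve on this exponent.*

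*(b) If $n\ge k^2p^{\varepsilon_0}$ and $G\{c=0\}=0$, both conclusions of Theorem 2 remain true.*

By Lemma 6 below, $\mathcal E(\mathbb R)$ is a lower bound even for a Bayesian who knows $\vartheta$, $G$ and $\sigma$. The cost of honesty with unknown $\sigma$ is therefore $\int_{\mathbb R\setminus K}a^2\,dG$. The further cost of conditioning is $\int_{K\setminus K_c}a^2\,dG$.

### 3.4 Two special cases

For $\vartheta<1/2$, the detection boundary of [8, 9] is
$$
\rho(\vartheta)=\begin{cases}(1-\sqrt\vartheta)^2,&\vartheta\le1/4,\\ 1/2-\vartheta,&\vartheta>1/4.\end{cases}
$$

**Theorem 5.** *(a) We have $V\le c\le\psi$, with $c=\psi$ if $F=\emptyset$. Also $K\supseteq K_c$. For fixed $G$, we have $G\{c=0\}=0$ for all but countably many $\vartheta$.*

*(b) Let $\vartheta<1/2$ and $G=\delta_a$. Then $c(a)$ has the sign of $a^2-\rho(\vartheta)$.*

*(c) Let $\vartheta<1/2$ and $F=\mathbb R$. Then $c(a)$ has the sign of $|a|-a_*(\vartheta)$, where $a_*$ does not depend on $G$ and*
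$$
\rho(\vartheta)<a_*(\vartheta)^2<1-2\vartheta.
$$

For equal effects, the optimal exponent therefore jumps from $1-\vartheta$ to $1-\vartheta-a^2$ at the detection boundary. For every $G$ with a positive density on $\mathbb R$, conditioning is strictly suboptimal whenever $\vartheta<1/2$. For $\vartheta\ge1/2$, all the exponents agree.

## 4. Discussion

Conditioning on $W_\tau$ gives an exact test of each model. However, $W_\tau$ carries information about fit that matters when exponentially many models are examined. One additional test recovers enough of it to reach the optimal exponent. The lower bounds also show that no amount of computation can make an honest set small when a positive fraction of the effects satisfy $a^2<1-\vartheta$.

Coverage holds for every design, but optimality is proved only under (C1)–(C3) and to first order in the exponent. Correlated designs, non-Gaussian errors and the regime $n\asymp k\log p$ are not covered. We do not give an efficient way to compute $q_\tau^{\rm in}$ exactly. For Gaussian designs, Lemma 5 gives the explicit bound $L^2$ on the relevant critical values.

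## Appendix A. Technical lemmas

We use three published facts.

- **(P1)** Let $u_i$ be subharmonic and locally uniformly bounded above. The upper semicontinuous regularization $u$ of $\limsup u_i$ is subharmonic or identically $-\infty$, and it equals $\limsup u_i$ off a polar set. Moreover, $\limsup u_i(a_i)\le u(a)$ whenever $a_i\to a$. See [18, Section 3.4].
- **(P2)** Polar subsets of $\mathbb R$ have length zero. A subharmonic function that is nonpositive almost everywhere on a real interval is nonpositive on its closure. The latter follows from Wiener's criterion [18, Section 5.4].
- **(P3)** If $u$ is subharmonic on $\mathbb C$ and $u(a)=0$, there is an entire $f$ with $f(a)=1$ and $\int_{\mathbb C}|f|^2e^{-u}(1+|z-a|^2)^{-2}\le C$, where $C$ is absolute. This is the one-point case of the extension theorem in [19].

The functions $V$ and $\psi$ are 1-Lipschitz and take values in $[\vartheta-1/2,\vartheta]$. The function $J(t)+t^2$ is a supremum of convex functions, so $t^2-V(t)$ is convex. Taking $2s$ to be a subgradient at $t$ shows that, for every $t$, there is an $s$ with
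$$
\psi(s)+(s-t)^2=V(t),\qquad |s-t|\le1. \tag{7}
$$

**Lemma 1.** *Let $u_i$ be subharmonic and locally uniformly bounded above. Suppose that $\limsup u_i\le\Psi-\varepsilon$ on $\mathbb C$, that $\limsup u_i\le0$ almost everywhere on $F$, and that $u_i(a_i)\ge0$ for real $a_i\to a$. Then some $u$ satisfies (5). In particular, the supremum defining $c$ is attained, and $c$ is upper semicontinuous.*

*Proof.* Take $u$ from (P1). It is at most $\Psi-\varepsilon$ because $\Psi$ is continuous. It is nonpositive on $F$ by (P2), and $u(a)\ge0$ by (P1). ∎

**Lemma 2.** *If $c(a)>0$, there are $\eta>0$ and entire functions $P=P_p$, nonnegative on $\mathbb R$, with the following properties for large $p$.*

*(i) $|P(z)|\le p^{\Psi(z)-2\eta(1+|z-a|^2)}$ on $\mathbb C$.*

*(ii) For each $\kappa>0$ there is $r>0$ such that $|P(z)|\le p^{\kappa-\eta|z-a|^2}$ whenever $\operatorname{dist}(z,F\cup\{a\})\le2r$.*

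*(iii) For each $\kappa>0$, $P\to1$ uniformly on $|z-a|\le p^{-\kappa}$.*

*Proof.* Take $u$ satisfying (5) with $\varepsilon>0$; necessarily $\varepsilon\le\vartheta$. Subtract a constant so that $u(a)=0$, and put $\eta=\varepsilon/16$. Apply (P3) to $(1-8\eta)Lu$, and set
$$
P(z)=f(z)\,\overline{f(\bar z)}\;p^{-3\eta(z-a)^2}.
$$
Let $\bar u(z)$ be the maximum of $u$ over the closed discs of radius $1/L$ about $z$ and $\bar z$. The submean inequality for $|f|^2$, together with $(1+x)^2\le p^{\eta x}$ for $x\ge0$, gives
$$
|P(z)|\le CL^2\,p^{(1-8\eta)\bar u(z)+4\eta b^2-2\eta(s-a)^2}. \tag{8}
$$
Uniformly in $z$, we have $\bar u(z)\le(1+\eta)b^2+\psi(s)-\varepsilon+o(1)$. Since $\psi-\varepsilon\ge-1/2$, this proves (i).

If $\eta|z-a|^2\ge2$ and $|b|\le1$, then (ii) follows from (i). On the remaining bounded region it follows from (8), because $u$ is upper semicontinuous and nonpositive on $F\cup\{a\}$.

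Finally, (ii) and Cauchy's estimate give $|P'|\le Cp^{\kappa/2}$ near $a$. Since $P(a)=1$, this proves (iii). ∎

Call a sequence of entire functions $h=h_p$, real on $\mathbb R$, *admissible* if there are fixed $a$ and $\eta>0$ such that, for large $p$,
$$
|h(z)|\le p^{\Psi(z)-\eta(1+|z-a|^2)}\quad\text{on }\mathbb C.
$$

**Lemma 3.** *If $h$ is admissible, then $h=g*\phi_v$ on $\mathbb R$ for a function $g$ with $|g|\le Cp^{V-\eta}$. Outside $I$, $|g|$ is uniformly smaller than every power of $1/p$.*

*Proof.* Put $g(t)=\int h(t+ib)\phi_v(b)\,db$. This converges absolutely once $1/v\ge1-\eta/2$. The value $(g*\phi_v)(s)$ is a rotationally symmetric average of $h$ about $s$, so it equals $h(s)$.

Shift the contour from $\operatorname{Re}z=t$ to $\operatorname{Re}z=s$. This gives
$$
|g(t)|\le\sqrt{L/\pi}\int|h(s+ib)|\,p^{\{(s-t)^2-b^2\}/v}\,db
\le Cp^{\psi(s)+(s-t)^2-\eta-\eta(s-a)^2}.
$$
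Choosing $s$ as in (7) proves both bounds. ∎

## Appendix B. Proofs of the upper bounds

By rescaling, take $\sigma=1$ in (C2). Write $\theta=\sqrt n\,\beta$, so that $\theta_j=\sqrt{2L}\,a_j$. The Gaussian singular value inequality and a union bound show that, with probability tending to one,
$$
\|X_S^\top X_S/n-I_{|S|}\|\le C\sqrt{|S|L/n}\qquad\text{for all }|S|\le3k. \tag{9}
$$

### B.1 The critical values

**Lemma 4.** *For $x\in\mathbb R^m$ and $r\ge w$, let $f_x=\sum_j\phi_r(\cdot-x_j)$.*

*(a) $d(f_x,f_{x'})\le L\|x-x'\|$.*

*(b) If $r=w$ and $x$ is Gaussian with correlation matrix $\Sigma$ satisfying $\|\Sigma\|\le2$, then $\mathbb E\,d(f_x,\mathbb Ef_x)\le2L$.*

*Proof.* By Cauchy–Schwarz, the derivative of $\sqrt{f_x}$ in a unit direction has squared $L^2$ norm at most $\frac14\int(\phi_r')^2/\phi_r=L/(2r)$. This proves (a).

Every entrywise power of $\Sigma$ has operator norm at most $\|\Sigma\|$. Expanding in Hermite polynomials therefore gives
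$$
\operatorname{Var}f_x(t)\le2\sum_j\operatorname{Var}\phi_w(t-x_j)\le(2L/\sqrt\pi)\,\mathbb Ef_x(t).
$$
For (b), use $(\sqrt f-\sqrt g)^2\le(f-g)^2/g$ and integrate over $I$. ∎

**Lemma 5.** *With probability tending to one over $X$, the following holds for every $|\tau|\le2k$. We have $q_\tau^{\rm in}\le L^2$. We also have $q_\tau^{\rm out}\le L^2$ whenever $e=H_\tau y/\|(I_n-H_\tau)y\|$ satisfies $\|e\|\le1$.*

*Proof.* Put $m=|\tau|$. For $e$ in the unit ball of $\operatorname{span}(X_\tau)$, let $S_{\tau,e}$ be the mean of $T_\tau^{\rm out}$ over $R$. The scores of a repro copy are $m_j+X_j^\top R/\sqrt{2L}$.

Condition on $X_\tau$ and $H_\tau X_{\tau^c}$. Then $S_{\tau,e}$ is a function of the standard Gaussian matrix $(I_n-H_\tau)X_{\tau^c}$. By Lemma 4, its mean is at most $2L$ and its Lipschitz constant in Frobenius norm is at most $\sqrt{L/\{2(n-m)\}}$. Gaussian concentration gives
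$$
\mathbb P(S_{\tau,e}>3L)\le\exp\{-L(n-m)\}.
$$
Take a union bound over $\tau$ and over a $1/(np)$-net of values of $e$. There are $\exp\{O(k\log(np))\}$ pairs, and $k\log(np)=o(Ln)$. When $\|X\|_F\le np$, Lemma 4(a) shows that moving to the net changes $S_{\tau,e}$ by at most $L$. Markov's inequality now gives $q^{\rm out}_\tau\le4L/(1-\alpha')\le L^2$.

Next fix $X$ satisfying (9), and let $\beta$ be supported in $\tau$. The statistic is scale invariant, so take $\sigma=1$. The residual norm $D=\|(I_n-H_\tau)U\|$ is independent of the variables $\zeta_j=X_j^\top U/\|X_j\|$, $j\in\tau$. We have
$$
\sqrt{2L}\,x_j=X_j^\top X\beta/D+(\|X_j\|/D)\,\zeta_j.
$$
Replace $\|X_j\|/D$ by $\sqrt{n/(n-m)}$. By (9), the expected squared Euclidean change is $O(mL/n)=o(1)$.

After this replacement, $\mathbb E(\hat f_\tau\mid D)$ has the form $\nu*\phi_v$ with $\nu(\mathbb R)=m$, because $n/(n-m)\ge1$. The correlation matrix of $\zeta$ has norm at most $2$. Lemma 4 gives $\mathbb ET^{\rm in}_\tau\le3L$ uniformly in $\beta$, and Markov's inequality finishes the proof. ∎

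### B.2 Reduction to an inequality between measures

Given $(\beta,y)$, the vector $Z=X^\top y/\|y\|$ is Gaussian with mean $b_0\theta$ and covariance $I_p-\beta\beta^\top/(1+\|\beta\|^2)$, where
$$
b_0=\frac{\|y\|}{\sqrt n\,(1+\|\beta\|^2)}.
$$
Adding an independent Gaussian multiple of $\beta$ produces $\xi\sim N(0,I_p)$, independent of $(\beta,y)$, with $\|Z-b_0\theta-\xi\|=o_{\mathbb P}(1)$. Put
$$
x_j^\circ=a_j+\xi_j/\sqrt{2L},\qquad \omega(t)=p^{-(1-\vartheta-t^2)_+}.
$$

We work on an event of probability tending to one on which (9), the conclusion of Lemma 5, and the following statements hold.

- **(E1)** We have $|\tau_0|=(1+o(1))k$, $\|\theta\|^2=2kL\{\int a^2dG+o(1)\}$ and $\max_j|\xi_j|\le2\sqrt L$. Also $\|Z-b_0\theta-\xi\|=o(1)$ and $\|y\|^2=(n+\|\theta\|^2)\{1+O(\sqrt{L/n})\}$.
- **(E2)** We have $\sum_j\omega(x_j^\circ)=o(kL)$ and $\sum_j\{(x_j^\circ)^2-1+\vartheta\}_+=k\int(a^2-1+\vartheta)_+dG+o(k)$.
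- **(E3)** Uniformly over $b_1,b_2\in[1/2,2]$, the function $\sum_j\phi_w(\cdot-b_1a_j-b_2\xi_j/\sqrt{2L})$ is within $d$-distance $p^{o(1)}$ of its expectation.

In (E2), the first sum has mean $O(k\sqrt L)$. The null coordinates contribute mean $O(k/L)$ to the second sum, and the law of large numbers handles the others.

For (E3), the summands are independent and lie in $[0,L]$. Bernstein's inequality bounds the deviation from the mean $f(t)$ by $L^3\{\sqrt{f(t)}+1\}$, outside probability $2\exp(-L^2/C)$. A polynomial-size grid in $(t,b_1,b_2)$ makes this uniform.

**Counting.** By (E2),
$$
\sum_\tau\prod_{j\in\tau}\omega(x_j^\circ)\le\exp\Big\{\sum_j\omega(x_j^\circ)\Big\}=e^{o(kL)}.
$$
Also $(1-\vartheta-t^2)_+=1-\vartheta-\ell(t)$. Hence a set attains $\mathcal E(B)$ provided that, uniformly over its members with $|\tau|\le|\tau_0|$,
$$
k^{-1}\sum_{j\in\tau}\ell(x_j^\circ)\ge\int_B\ell\,dG-o(1). \tag{10}
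$$
Take any sequence of data in the above event and any sequence of such members $\tau$. Pass to a subsequence along which $k^{-1}\sum_{j\in\tau}\delta_{x_j^\circ}$ converges vaguely to a measure $\lambda$. Since $\ell$ is continuous and nonnegative, it suffices to prove that $\lambda\ge G|_B$.

**What acceptance implies.** Put $\kappa_0=\varepsilon_0/4$. By (9) and (E1),
$$
\|H_\tau y\|^2/\|y\|^2\le2\|Z_\tau\|^2/n\le CkL/n.
$$
So $\|e\|^2\le CLp^{-4\kappa_0}$, and Lemma 5 applies. Let $b_2=\sqrt{1+\|e\|^2}$ and $b_1=b_0b_2$. The score vector is within $o(1)$ of $(b_1a_j+b_2\xi_j/\sqrt{2L})_j$ in Euclidean norm, and
$$
|b_1-1|+\sqrt{b_2^2-1}\le p^{-2\kappa_0+o(1)}. \tag{11}
$$
In particular, $k^{-1}\hat f_\tau(t)\,dt$ also converges vaguely to $\lambda$.

Call $j\notin\tau$ *exceptional* if $|m_j|>p^{-\kappa_0}$. For $S\subseteq\tau^c$ with $|S|\le k$, (9) gives $\sum_{j\in S}m_j^2\le Ck\|e\|^2$. There are therefore only $o(k)$ exceptional indices.

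Let $\Pi$ be $p$ times the law of $b_1a+\sqrt{(b_2^2-1)/(2L)}\,\zeta$, where $a\sim\pi^0$ and $\zeta\sim N(0,1)$ are independent. The expectation in (E3) is $f=\Pi*\phi_v$, and $f\le p^{J+o(1)}$ on $I$.

Adding the same nonnegative function to both arguments does not increase $d$. So if $\tau\in\Gamma^c$, the function $f_1=\hat f_\tau+\sum_{j\notin\tau}\phi_v(\cdot-m_j)$ satisfies $d(f_1,f)\le p^{o(1)}$. Now use
$$
|f_1-f|\le2\sqrt f\,|\sqrt{f_1}-\sqrt f|+|\sqrt{f_1}-\sqrt f|^2
$$
and $p^V/k=p^{-J/2}\le1$. We obtain
$$
\frac1k\int_I\Big|\hat f_\tau+\Big(\sum_{j\notin\tau}\delta_{m_j}-\Pi\Big)*\phi_v\Big|\,p^{V}\le p^{o(1)}. \tag{12}
$$
If $\tau\in\Gamma^*$, choose $\nu$ of mass $|\tau|$ with $d(\hat f_\tau,\nu*\phi_v)\le2L^2$. Then (12) also holds with $\nu*\phi_v$ in place of $\hat f_\tau$. Moreover, $\int_I|\hat f_\tau-\nu*\phi_v|=o(k)$. Thus
$$
\mu_p=k^{-1}\Big(\nu+\sum_{j\ \rm exceptional}\delta_{m_j}\Big)\longrightarrow\lambda\quad\text{vaguely}.
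$$

**Test functions.** Fix an even integer $M>3/\kappa_0$. Call a sequence $h=h_p$ *regular with limit* $h_\infty$, a bounded function on $\operatorname{supp}G$, if:

- $|h(s)|\le p^2\min(1,|s|^M)$ on $\mathbb R$;
- $\sup_{|s|\ge L/2}|h(s)|\to0$;
- $h(s)-h_\infty(t)\to0$ uniformly over $t\in\operatorname{supp}G$ and real $s$ with $|s-t|\le p^{-\kappa_0}$.

By (11), the perturbation defining $\Pi$ moves points of $I$ by at most $p^{-\kappa_0}$, outside a probability smaller than every power of $1/p$. Mass at most $p$ within $p^{-\kappa_0}$ of zero contributes at most $p^{3-M\kappa_0}$ to the integral of $|h|$. Hence, for regular $h$,
$$
\frac1k\int h\,d\Pi\to\int h_\infty\,dG,\qquad
\frac1k\sum_{j\notin\tau,\ \text{not exceptional}}|h(m_j)|\to0. \tag{13}
$$

### B.3 Proof of Theorem 3(a)

Let $\chi$ be smooth with compact support in $K_c\setminus\{0\}$. On this support $V$ is bounded below by a positive constant, since $J(t)\le\max(1-t^2,\vartheta)$. Put
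$$
g=\Big(t-\frac v{2L}\frac d{dt}\Big)^M\chi.
$$
Then $g$ vanishes off $\operatorname{supp}\chi$, and $g\to t^M\chi$ uniformly. Gaussian integration by parts gives $(g*\phi_v)(s)=s^M(\chi*\phi_v)(s)$. This function is uniformly bounded and regular with limit $s^M\chi$.

Integrate the function inside the absolute value in (12) against $g$, and use (13). The exceptional indices contribute $o(1)$. We obtain $\int t^M\chi\,d\lambda=\int t^M\chi\,dG$. Thus $\lambda=G$ on $K_c\setminus\{0\}$, which proves (10) for $B=K_c$. ∎

### B.4 Proof of Theorem 2(a)

If $h$ is admissible and regular, then Lemma 3, (12) and (13) give
$$
\int h\,d\mu_p\to\int h_\infty\,dG. \tag{14}
$$
An admissible $h$ is bounded by $p^2$ on the strip $|b|\le1$. By the Schwarz lemma, a zero of order $M$ at a real point $t$ then gives $|h(s)|\le p^2|s-t|^M$. We use this to verify regularity at $0$ and at points of $A$. Note also that a fixed polynomial is bounded by $p^{o(1)(1+|z-a|^2)}$.

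Fix $a\in K\setminus\{0\}$, and take $P$ and $\eta$ from Lemma 2.

*Case 1: $a\in A$.* Let $r_0=\frac12\min\{1,\operatorname{dist}(a,F)\}$ and $\kappa=\min(\eta r_0^2/16,\kappa_0/2)$. Define
$$
h(z)=\{1-p^{2\kappa}(z-a)^2\}\,P(z)\prod_{t\in(A\cup\{0\})\setminus\{a\}}\Big(\frac{z-t}{a-t}\Big)^M.
$$
It is admissible by Lemma 2(i). It tends to zero uniformly near $F$ by (ii), and it tends to one on $|s-a|\le p^{-\kappa_0}$ by (iii). So it is regular with limit $1_{\{a\}}$.

On the real line, $h\le(1+o(1))1\{|s-a|\le p^{-\kappa}\}$. Since $\mu_p\ge0$, (14) gives $\lambda\{a\}\ge G\{a\}$.

*Case 2: $a$ is interior to $F$.* Choose $r_0\le1$ with $[a-2r_0,a+2r_0]\subseteq F\setminus\{0\}$. Take $r$ from Lemma 2(ii) for $\kappa=\eta r_0^2/8$, and decrease it so that $r\le\min(r_0,\eta)/2$.

Put $D_p=\int_{a-2r_0}^{a+2r_0}P$. By (iii), $D_p\ge p^{-o(1)}$. By (ii) with arbitrarily small $\kappa$, the probability density $P/D_p$ on this interval converges weakly to $\delta_a$.

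For continuous $\chi\ge0$ supported in $[a-r,a+r]$, define
$$
Q(z)=\{r_0^2-(z-a)^2\}\prod_{t\in A\cup\{0\}}(z-t)^M,\qquad
h(z)=\frac{Q(z)}{D_p}\int\chi(t)P(z+a-t)\,dt.
$$
For $|t-a|\le r$, Lemma 2(i) gives $|P(z+a-t)|\le p^{\Psi(z)-\eta(1+|z-a|^2)}$. Hence $h$ is admissible.

On $|s-a|\le r_0$, we have $h\to Q\chi$ uniformly. If $|s-a|>r_0$, then $h(s)\le0$. If in addition $\operatorname{dist}(s,F)\le r$, then (ii) gives $P(s+a-t)\le p^{-\eta(s-a)^2/8}$, so $h(s)\to0$ uniformly.

Thus $h$ is regular with limit $Q\chi$, and (14) gives $\int Q\chi\,d\lambda\ge\int Q\chi\,dG$. Since $Q>0$ on $[a-r,a+r]$, we have $\lambda\ge G$ on a neighbourhood of $a$.

The origin and the endpoints of $F$ have $G$-measure zero. The two cases therefore give $\lambda\ge G|_K$. ∎

### B.5 Proof of the upper bounds in Theorem 4

Part (b) is covered by Theorem 2(a). In part (a), the chi-square set is honest at the known $\sigma$. A retained model with $|\tau|\le|\tau_0|$ has $\|(I_n-H_\tau)y\|^2\le n+C\sqrt n$. Since $n\le k^2$, (E1) gives $\|H_\tau y\|^2\ge\|\theta\|^2-o(kL)$.

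By (9) and (E1), it follows that
$$
\sum_{j\in\tau}(x_j^\circ)^2\ge k\int a^2\,dG-o(k).
$$
Subtracting the second relation in (E2) gives (10) with $B=\mathbb R$. ∎

## Appendix C. Proofs of the lower bounds

### C.1 Short lists miss the model

**Lemma 6.** *Assume (C1). Let $(a_j,B_j)\in\mathbb R\times\{0,1\}$ be i.i.d., with $\mathbb P\{(a_j,B_j)\ne(0,0)\}=O(k/p)$ and $\mathbb P(B_j=1,a_j\in\cdot)=(k/p)G_p$. Generate $y$ from (1) with $\beta_j=a_j\sqrt{2L/n}$ and $\sigma\to1$. If a data-dependent list $\mathcal L$ satisfies*
$$
\log|\mathcal L|\le kL\Big\{\int(1-\vartheta-a^2)_+\,dG_p-\delta\Big\}
$$
*for a fixed $\delta>0$, then $\mathbb P(\{j:B_j=1\}\in\mathcal L)\to0$.*

We call $j$ *marked* when $B_j=1$.

*Proof.* Let $S=\{j:B_j=1,\ a_j^2<1-\vartheta\}$. Let $s_p$ and $t_p$ be the mass and second moment of $G_p$ on $\{a^2<1-\vartheta\}$. Let $\mathbb Q$ be the joint law in which $X_S\beta_S$ is omitted from $y$. Under $\mathbb P$, we have $|S|=k\{s_p+o_{\mathbb P}(1)\}$ and
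$$
\log\frac{d\mathbb P}{d\mathbb Q}=\frac{\|X_S\beta_S\|^2}{2\sigma^2}+\frac{U^\top X_S\beta_S}{\sigma}=kL\{t_p+o_{\mathbb P}(1)\}.
$$

Under $\mathbb Q$, condition on the data and on the array $(a_j,B_j)_j$ with its entries in $S$ replaced by $(0,0)$. Each list element determines one candidate $S'$ for $S$. That candidate has conditional probability at most $(Ck/p)^{|S'|}$. The probability in the lemma is thus at most
$$
o(1)+|\mathcal L|\,(Ck/p)^{k(s_p-\delta/4)}\,p^{k(t_p+\delta/4)}\to0.\qquad∎
$$

For any $N_*$, the models $\tau\in\Gamma$ with $\#\{\tau'\in\Gamma:|\tau'|\le|\tau|\}\le N_*$ form a list of size at most $N_*$. Apply Lemma 6 with the nonzero coordinates marked. It shows that a set with coverage $\alpha$ under (C2) cannot improve on $\mathcal E(\mathbb R)$.

This completes Theorem 4(a). It also proves the lower bounds involving $K$ when $G(K)=1$, and Theorem 3(b) when $G(K_c)=1$. In the remaining cases $\vartheta<1/2$, by Theorem 5(a).

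### C.2 Removing uninformative effects

**Lemma 7.** *Let $\vartheta<1/2$, let $B\subseteq\{c<0\}$ be compact, and let $0<\eta<1/2$. There are measures $G'=g_pG$ with $\eta^2\le g_p\le2$ and $|g_p-1_{B^c}|\le2\eta$ such that*
$$
\pi^1=\{1-kG'(\mathbb R)/p\}\delta_0+(k/p)G'
\quad\text{satisfies}\quad
p\,\chi^2(\pi^1*\phi_{1-w}\,\|\,\pi^0*\phi_{1-w})\to0.
$$

*Proof.* Write $\phi=\phi_{1-w}$, $f=p\,\pi^0*\phi$ and $r(t)=1/(1+t^2)$. Work in the Hilbert space $L^2(dt/(f+r))$. For bounded $\zeta$, put $\Delta_\zeta=k(\zeta G)*\phi$. We first show that
$$
\inf_{|\zeta|\le\eta}\|\Delta_{1_B}-\Delta_\zeta\|\to0. \tag{15}
$$

Otherwise, the infimum exceeds some $\delta>0$ along a subsequence. By separation, there are unit vectors $g$ for which the entire functions
$$
h(z)=k\int\frac{g(t)\phi(t-z)}{f(t)+r(t)}\,dt
\quad\text{satisfy}\quad
\int_Bh\,dG\ge\delta+\eta\int|h|\,dG.
$$
Hence $M_p=\max_B|h|\ge\delta$ and $\int|h|\,dG\le M_p/\eta$.

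Locally uniformly, $f+r\ge p^{J-o(1)}$. Apply Cauchy–Schwarz, using this bound for $|t-s|\le1$ and $f+r\ge r$ elsewhere. This gives $|h(z)|\le p^{\Psi(z)+o(1)}$ locally uniformly.

The functions $u_p=L^{-1}\log|h/M_p|$ are therefore subharmonic and locally at most $\Psi+o(1)$. Each vanishes at some point of $B$. Also $G\{|h|>LM_p\}\le1/(\eta L)$. Along a sufficiently sparse subsequence, Borel–Cantelli gives $\limsup u_p\le0$ $G$-almost everywhere, and hence Lebesgue-almost everywhere on $F$. Lemma 1 now yields a point of $B$ with $c\ge0$. This contradiction proves (15).

Choose $\zeta$ nearly attaining (15), and put $g_p=1-(1-\eta)(1_B-\zeta)$. The function $\Delta=p(\pi^1-\pi^0)*\phi$ equals $-(1-\eta)(\Delta_{1_B}-\Delta_\zeta)$ plus $O(k)$ times $\phi$. The last term has squared norm $O(k^2/p)\to0$. So $\|\Delta\|\to0$. Since $|\Delta|\le f$,
$$
\int\frac{\Delta^2}{f}\le2\|\Delta\|^2+\int_{f<r}|\Delta|\le2\|\Delta\|^2+\sqrt{2\pi}\,\|\Delta\|\to0.\qquad∎
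$$

The next lemma transfers this conclusion to regression, including when $n\ll k^2$. Let $\mathbb P_{\pi,\sigma}$ be the law of $(X,y)$ when $\beta_j=a_j\sqrt{2L/n}$, the $a_j$ are i.i.d. $\pi$, and the noise level is $\sigma$.

**Lemma 8.** *For $\pi^1$ from Lemma 7, there are $\sigma_1\to1$ with*
$$
\|\mathbb P_{\pi^0,1}-\mathbb P_{\pi^1,\sigma_1}\|_{\rm TV}\to0.
$$
*If $n\ge k^2p^{\varepsilon_0}$, we may take $\sigma_1=1$.*

*Proof.* Let $\dot\pi=\pi^1-\pi^0$ and $\pi^t=\pi^0+t\dot\pi$. All bounds below are uniform over $t\in[0,1]$, $|\sigma^2-1|\le w/2$ and statistics $0\le T(X,y)\le1$. Put
$$
\zeta_j=\frac{X_j^\top U}{\|X_j\|},\qquad v_j=\frac{n\sigma^2}{\|X_j\|^2},\qquad
S_j=\frac{\dot\pi*\phi_{v_j}}{\pi^t*\phi_{v_j}}\Big(a_j+\sqrt{\tfrac{v_j}{2L}}\,\zeta_j\Big).
$$
By Bayes' formula, $S_j$ is the conditional mean of $(d\dot\pi/d\pi^t)(a_j)$ given $X$, $y$ and all the other coefficients. Consequently,
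$$
\partial_t\,\mathbb ET=\mathbb E\Big[T\sum_jS_j\Big],\qquad
\partial_{\log\sigma^2}\,\mathbb ET=\tfrac12\mathbb E\big[T(\|U\|^2-n)\big]. \tag{16}
$$

We have $\mathbb ES_1=0$, $|S_1|\le C$ and $p\,\mathbb E|S_1|\le Ck$. Also $p\,\mathbb ES_1^2\to0$. Indeed, on $\{v_1\ge1-w\}$ this follows from Lemma 7, the bound $\pi^t\ge\eta^2\pi^0$ and data processing. The complementary event has probability at most $\exp\{-n/(CL^2)\}$.

Given $U$, the $S_j$ are i.i.d. Their conditional mean $\bar S$ depends only on $\|U\|^2$, by rotation invariance. Therefore
$$
\mathbb E\Big|\sum_jS_j-p\bar S\Big|\le(p\,\mathbb ES_1^2)^{1/2}\to0. \tag{17}
$$

We next show that $p\bar S$ is nearly a multiple of the score for $\sigma$. Let $D=D(t,\sigma)=p\,\mathbb E(S_1\zeta_1^2)$. Splitting at $|\zeta_1|=L$ gives
$$
|D|+p\,\mathbb E(|S_1|\zeta_1^4)\le CkL^4.
$$
For measurable $|g|\le1$, put $\bar g(x)=\mathbb Eg(\chi^2_{n-1}+x)$. The second derivative of the $\chi^2_{n-1}$ density has $L^1$ norm $O(1/n)$, so $|\bar g''|\le C/n$. The variable $\|U\|^2-\zeta_1^2$ is $\chi^2_{n-1}$ and independent of $(S_1,\zeta_1)$. Taylor's formula gives
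$$
\begin{aligned}
\mathbb E[p\bar S\,g(\|U\|^2)]&=p\,\mathbb E[S_1\bar g(\zeta_1^2)]=D\bar g'(0)+O(kL^4/n),\\
\mathbb E[(\|U\|^2-n)\,g(\|U\|^2)]&=n\,\mathbb E[(\zeta_1^2-1)\bar g(\zeta_1^2)]=2n\bar g'(0)+O(1).
\end{aligned}
$$
Taking the supremum over $g$ yields
$$
\mathbb E\Big|p\bar S-\frac D{2n}(\|U\|^2-n)\Big|=O(kL^4/n)\to0. \tag{18}
$$

The function $D$ is continuous. Let $\sigma_t$ solve $d\log\sigma_t^2/dt=-D(t,\sigma_t)/n$ with $\sigma_0=1$. A solution exists on $[0,1]$, and it satisfies $|\log\sigma_t^2|\le CkL^4/n=o(w)$. By (16)–(18), the derivative of $\mathbb ET$ along this path tends to zero uniformly. This proves the first claim.

Keeping $\sigma=1$ instead adds a term of order $|D|/\sqrt n$. This tends to zero when $n\ge k^2p^{\varepsilon_0}$. ∎

### C.3 Proofs of Theorem 2(b) and the lower bound in Theorem 4(b)

Assume $G(K)<1$, and take $0<\eta<\{1-G(K)\}/4$. Since $G\{c=0\}=0$, there is a compact $B\subseteq\{c<0\}$ with $G(B^c\setminus K)\le\eta$. The measure $G'$ from Lemma 7 satisfies
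$$
G'(\mathbb R)\le G(K)+3\eta<1-\eta,\qquad \int\ell\,dG'\le\int_K\ell\,dG+3\eta.
$$

Under $\mathbb P_{\pi^1,\sigma_1}$, mark all nonzero coordinates. Also mark zero coordinates independently, so that the total marking probability is $(1-\eta)k/p$. The marked set contains the true support, so an honest $\Gamma$ retains it with probability at least $\alpha$. Its size is at most $(1-\eta/2)k$ with probability tending to one.

The integral in Lemma 6 is at least $\mathcal E(K)-4\eta$. Hence, with probability at least $\alpha-o(1)$,
$$
\log\#\{\tau\in\Gamma:|\tau|\le(1-\eta/2)k\}>\{\mathcal E(K)-5\eta\}kL. \tag{19}
$$
This event depends only on the data and the randomization in $\Gamma$. By Lemma 8, it also has probability at least $\alpha-o(1)$ under (C2). There $|\tau_0|\ge(1-\eta/2)k$ with probability tending to one. Since $\eta$ is arbitrarily small, the result follows. ∎

### C.4 Proof of Theorem 3(b)

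Assume $G(K_c)<1$, and take $0<\eta<\{1-G(K_c)\}/2$. Choose $0<t_0<t_1<\sqrt{1-2\vartheta}$ with $G\{|a|>t_0\}\le G(K_c)+\eta$. With $Z=X^\top y/\|y\|$, define
$$
S=\{j\in\tau_0:|a_j|\le t_0,\ |Z_j|\le t_1\sqrt{2L}\},\qquad \tau_1=\tau_0\setminus S.
$$

*Step 1: the signals in $S$ are invisible.* Let $\mathbb Q$ be the law of $(\tau_1,X,y)$ after the columns outside $\tau_1$ are replaced by fresh Gaussian columns. We show that $\mathbb Q$ is within $o(1)$ of the original law in total variation.

Put $\zeta_j=X_j^\top U/\sqrt n$. Let $\mathcal A$ be the event that $|\tau_0|\le2k$ and
$$
\big|\|U\|^2/n-1\big|\le w,\qquad \|X_{\tau_0}^\top X_{\tau_0}/n-I_{|\tau_0|}\|\le w,\qquad \max_{j\in S}|Z_j-\theta_j-\zeta_j|\le1.
$$
Its probability tends to one. For the last condition, note that the contribution of the other signals to $X_j^\top y/\sqrt n$ is conditionally Gaussian with variance $O_{\mathbb P}(kL/n)$, uniformly in $j$.

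Condition on $\tau_1$, $\beta_{\tau_1}$, $X_{\tau_1}$, $y$, and the values of $\beta_S$ in random order. The locations of these values are uniform in $\tau_1^c$ and independent of the corresponding ordered columns. The other columns outside $\tau_1$ are independent standard Gaussian vectors.

For $O\subseteq S$, consider the conditional density of $X_O$ given all other columns, relative to the standard Gaussian law. Before the restriction on $Z_O$ is imposed, its logarithm is
$$
\frac n2\log(1+\|\beta_O\|^2)-\frac{\|U\|^2}2+\frac{\|U+X_O\beta_O\|^2}{2(1+\|\beta_O\|^2)}.
$$
On $\mathcal A$, uniformly in $O$, this is at most
$$
\sum_{j\in O}(\theta_j\zeta_j+\theta_j^2/2)+o(|O|L)\le\{t_1^2+o(1)\}|O|L.
$$

Under the same unrestricted conditional law, $Z_O$ is Gaussian with covariance at most the identity. On $\mathcal A$, its means have absolute value at most $(t_0+o(1))\sqrt{2L}$. By Anderson's inequality, the restriction on $Z_O$ has probability at least $2^{-|O|}$.

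Thus, on $\mathcal A$, the restricted conditional density is at most $D^{|O|}$, where $D=p^{t_1^2+o(1)}$. Integrating out the other columns shows that the law of $X_S$, restricted to $\mathcal A$, has $O$-marginal density at most $D^{|O|}$.

Let $\Lambda$ be the density of the law of $X_{\tau_1^c}$, restricted to $\mathcal A$, relative to the standard Gaussian law. It is an average over the locations of $S$. Write $\mathbb E_0$ for the Gaussian expectation, and let $S'$ be an independent set of locations. Integrating out the columns not shared by $S$ and $S'$ gives, when $|\tau_0|\le2k$,
$$
\mathbb E_0\Lambda^2\le\mathbb E D^{|S\cap S'|}\le\exp(Ck^2D/p)=1+o(1),
$$
because $t_1^2<1-2\vartheta$. Also $\mathbb E_0\Lambda$ is the conditional probability of $\mathcal A$, which tends to one in probability. Hence $\mathbb E_0|\Lambda-1|\to0$ in probability, proving the claim.

*Step 2: conditional sets retain a padded version of $\tau_1$.* Let $S_0$ contain each index independently with probability $(1-\eta-G\{|a|>t_0\})k/p$, independently of everything else. Put $\tau=\tau_1\cup S_0$.

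Under $\mathbb Q$, given $\tau$, the law of $(X_\tau,y)$ has a density and is invariant under simultaneous rotations of $\mathbb R^n$. It is independent of $X_{\tau^c}$. So the residual direction is uniform given $(X,W_\tau)$, and a conditional $\Gamma$ retains $\tau$ with probability at least $\alpha$. By Step 1, it does so with probability at least $\alpha-o(1)$ under (C2).

*Step 3: counting.* Mark $j$ if $|a_j|>t_0$ or $j\in S_0$. The set $\tau$ consists of the marked indices and $o_{\mathbb P}(k)$ others. The integral in Lemma 6 is at least $\mathcal E(K_c)-2\eta-o(1)$.

Enlarging a list of models of size at most $k$ to include all their subsets multiplies its size by at most $2^k=e^{o(kL)}$. Lemma 6 therefore gives (19) with $K_c$ in place of $K$. The proof concludes as in Section C.3. ∎

## Appendix D. Proof of Theorem 5

*(a)* Evaluating (5) at $a$ gives $c(a)\le\psi(a)$. For any real $t$, the harmonic function
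$$
u(z)=(a-t)^2-\operatorname{Re}(z-t)^2
$$
vanishes at $a$ and is at most $\Psi-\{V(t)-(a-t)^2\}$. The choice $t=a$ is nonpositive on $\mathbb R$, so $c\ge V$. If $F=\emptyset$, every $t$ is allowed, so $c=\psi$. Since $V>0$ on $K_c$, we have $K\supseteq K_c$.

Increasing $\vartheta$ by $\delta$ increases $V$, $\psi$ and $c$ by at least $\delta/2$. The sets $\{c=0\}$ for distinct $\vartheta$ are thus disjoint, and only countably many have positive $G$-measure.

*(b)* Here $c(a)=\psi(a)$ has the sign of $\max_t\{\vartheta-(t-a)^2-(1-t^2)_+/2\}$. This maximum is $\vartheta-1/2+a^2$ for $|a|\le1/2$, and $\vartheta-(1-|a|)_+^2$ otherwise.

*(c)* Put $s_0=\sqrt{1-\vartheta}$. Now $J(t)=\max(1-t^2,\vartheta)$, so
$$
\psi(s)=\begin{cases}\vartheta-\frac12+s^2,&|s|\le s_0/2,\\ \vartheta/2-(s_0-|s|)_+^2,&|s|>s_0/2.\end{cases}
$$
Reflecting and translating $u$ shows that $c$ is even and 1-Lipschitz.

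*Monotonicity.* Let $0<a<s_0$, let $u$ attain $c(a)$, and let $\gamma>1$. The subharmonic function
$$
u(z/\gamma)-(1-\gamma^{-2})\operatorname{Re}(z-\gamma a)^2
$$
is nonpositive on $\mathbb R$ and nonnegative at $\gamma a$. It is at most
$$
\Psi(z)-c(a)-\big\{\psi(s)-\psi(s/\gamma)+(1-\gamma^{-2})(s-\gamma a)^2\big\}.
$$
The expression in braces has a positive minimum. Hence $c(\gamma a)>c(a)$.

*Lower bound on $a_*$.* Let $a_0$ be the positive zero of $\psi$. Since $J(t)\ge(1-t^2)_+$, we have $a_0^2\ge\rho(\vartheta)$. Also $\psi'(a_0)>0$.

Suppose $c(a_0)\ge0$, and let $u$ attain it. On the disc $|z-a_0|\le r$, the subharmonic function $u(z)-\psi'(a_0)(s-a_0)$ is at most $r^2$. On the segment $[a_0+r/2,a_0+r]$ it is at most $-\psi'(a_0)r/2$. Seen from the centre of the slit disc, this segment has a harmonic measure $\omega_0>0$ that does not depend on $r$. The two-constants theorem gives
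$$
0\le u(a_0)\le r^2-\omega_0\psi'(a_0)r/2,
$$
which fails for small $r$. So $c(a_0)<0$.

*Upper bound on $a_*$.* Let $a=\sqrt{1-2\vartheta}$, $\zeta=z-a/2$ and $s'=\operatorname{Re}\zeta$. The function $\psi(s)+(s-a)^2$ is convex, grows quadratically, and equals $2s'^2$ near $s'=0$. It is therefore at least $c_0s'^2$ for some $c_0>0$. Define
$$
\Phi(\zeta)=\frac12\log\frac{1+|\zeta-3|^2}{1+|\zeta+3|^2},\qquad
\Theta(\zeta)=\Phi(\zeta)-\Phi'(a/2)\,s'+\min(s',0)^2,
$$
where derivatives are taken along the real axis. The Laplacian of $\Phi$ is nonnegative for $s'\ge0$ and at least $-2$ elsewhere. So $\Theta$ is subharmonic.

Direct differentiation gives $\Theta\le2|s'|+s'^2$ on $\mathbb C$. On $\mathbb R$ it gives $\Theta'(a/2)=0$ and $\Theta''\le4$. It also gives $\Theta(a/2)>0$, because $\Phi(0)=0$ and $\Phi$ is strictly concave on $(0,1/2]$.

For $0<\eta\le\min(1,c_0)/2$, the subharmonic function
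$$
u(z)=-\operatorname{Re}(z-a)^2+\eta\{\Theta(\zeta)-\Theta(a/2)\}
$$
vanishes at $a$ and is nonpositive on $\mathbb R$. Moreover,
$$
u-\Psi\le-c_0s'^2+\eta(2|s'|+s'^2)-\eta\Theta(a/2)\le2\eta^2/c_0-\eta\Theta(a/2).
$$
The right side is negative for small $\eta$, so $c(\sqrt{1-2\vartheta})>0$. Continuity and monotonicity now give a unique positive zero $a_*\in(a_0,\sqrt{1-2\vartheta})$ of $c$. ∎
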